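# Minimax Limits of Ensemble Regression with Uncorrelated Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m\ge3$ experts predict a real response, and that their deviations from the optimal predictor are uncorrelated, as in the model of Dror, Nadler, Bilal and Kluger. How close to the best linear ensemble can one get without labels? What is gained from a few labels, or from knowing the distribution of the response? We give matching upper and lower bounds.

When the law of the predictions and the variance of the response are known, we find the minimax regret exactly. Under fourth moment and non-degeneracy conditions, we find it up to constants for $n$ unlabeled and $\ell\le n$ labeled samples. If $\tau^2$ bounds the mean squared error of the ensemble mean and $n$ is large, knowing the variance improves the label term from $\tau^2/\ell$ to $\tau^4/\ell$. In the worst case, the full law of the response adds nothing more.

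For $\beta$-smooth recalibration of the ensemble, with a known law of the predictions and under density and moment conditions, the situation is reversed. No fixed number of moments changes the minimax rate, whereas the full law creates a regime with rate $\ell^{-2\beta/(2\beta+3)}$.

## 1. Introduction

Suppose we are handed the real-valued predictions of $m$ experts on many samples, with the true response revealed for few of them or for none. The accuracies of the experts are unknown, but we may know something about the response itself, such as its variance. We ask: (i) how close can any method come to the best linear combination of the experts? (ii) how do labeled and unlabeled samples trade off? and (iii) is the distribution of the response worth more than its first two moments?

These questions arise from the work of Dror et al. (2017). They assumed that the experts' deviations from the conditional mean are mutually uncorrelated, and showed that the optimal weights are then determined up to one scalar. Their method, U-PCR, selects this scalar by a spectral criterion and keeps one or two principal components. They left open the semi-supervised case and the relative benefit of labeled and unlabeled data. We know of no earlier minimax analysis of their model.

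Section 2 defines the model and the regret, and Section 3 reviews related work. Section 4 contains our three theorems. Section 5 gives two examples that show what U-PCR cannot guarantee. The longer proofs are in the supplement.

We obtain the following answers.

(i) Given the law of the predictions and the variance of the response, the missing scalar ranges over an explicit interval, whose length gives the exact minimax regret. Unless the noise is below an explicit threshold, the inverse-variance mean is the unique minimax rule, even among nonlinear rules.

(ii) Under fourth moment and non-degeneracy conditions, we determine the semi-supervised minimax regret up to constants, jointly in the number of experts, their accuracy, the noise level and both sample sizes. When unlabeled data are plentiful, knowing the variance lets $\ell$ labels do the work of order $\ell/\tau^2$ labels.

(iii) Against the best linear ensemble, two moments are as good as the whole distribution in the worst case. Against the best smooth recalibration they are not. For this second problem, with unlimited unlabeled data and under density and moment conditions, we determine the minimax rate for both kinds of knowledge.

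Section 6 closes with limitations and open questions.

## 2. Problem Setup

Let $X$ be the features, $Y$ the response, and $\mathbf f=(f_1(X),\dots,f_m(X))^T$ the predictions of $m\ge3$ experts. All variables have finite variance. As in Dror et al. (2017), their means are known, and we subtract them. We write $\langle U,U'\rangle=\mathbb E[UU']$ and $\|U\|^2=\mathbb E U^2$, and use $|\cdot|$ for the Euclidean norm. Set

$$g=\mathbb E[Y|X],\quad h_i=f_i-g,\quad D_i=\|h_i\|^2,\quad V=\|Y\|^2,\quad g_2=\|g\|^2,\quad \sigma^2=V-g_2 .$$

A *model* is a law of $(X,Y)$ together with experts for which all $D_i>0$, the covariance $C=\mathbb E[\mathbf f\mathbf f^T]$ is invertible, and

$$\langle h_i,h_j\rangle=0\qquad (i\ne j). \tag{1}$$

The deviations $h_i$ may be correlated with $g$. The feature space is arbitrary, and $X$ is never observed. The data are $n$ independent copies of $\mathbf f$ and $\ell$ further independent copies of $(\mathbf f,Y)$. Averages over these two samples are denoted by $\mathbb E_n$ and $\mathbb E_\ell$.

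**Optimal weights and regret.** The best linear ensemble is $y^*=\mathbf f^T\mathbf w^*$, where $\mathbf w^*=C^{-1}\boldsymbol\rho$ and $\rho_i=\langle Y,f_i\rangle$. It is the orthogonal projection of both $Y$ and $g$ on the span of the experts. A *rule* is any measurable function $\phi(\mathbf f)$, and its regret is

$$\mathrm{Reg}(\phi)=\|Y-\phi(\mathbf f)\|^2-\|Y-y^*\|^2. \tag{2}$$

This equals $\|\phi(\mathbf f)-y^*\|^2$ if $\phi$ is linear, and for every $\phi$ if $\mathbb E[Y|\mathbf f]=y^*$.

For finite samples, the *minimax regret* $\mathcal R$ of a class of models is the infimum of all $\delta\ge 0$ such that some procedure, under every model in the class, outputs a rule of regret at most $\delta$ with probability at least $0.9$. The symbols $\lesssim$ and $\asymp$ hide constants, whose dependence is stated in each theorem. A term divided by $\ell=0$ is infinite.

**Observable quantities.** By (1),

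$$\|f_i-f_j\|^2=D_i+D_j\qquad(i\ne j). \tag{3}$$

Since $m\ge3$, these equations determine the $D_i$ from the law of $\mathbf f$, an idea that goes back to Grubbs (1948). They also determine the ranking of the experts, because $\|Y-f_i\|^2=\sigma^2+D_i$. (Eq. (12) of Dror et al. (2017) states a different expression. Ours follows from $\langle Y-g,h_i\rangle=0$.)

The law of $\mathbf f$ therefore determines

$$r^2=\Big(\sum_i\frac1{D_i}\Big)^{-1},\qquad p=r^2\sum_i\frac{f_i}{D_i},\qquad \zeta^2=\frac1{\mathbf 1^TC^{-1}\mathbf 1},\qquad z=\zeta^2\,\mathbf 1^TC^{-1}\mathbf f .$$

Here $p$ is the inverse-variance mean (Bates and Granger, 1969). Among combinations whose weights sum to one, $z$ has the least variance, and $\langle z,f_i\rangle=\|z\|^2=\zeta^2$ for all $i$. Finally, $\bar f$ is the ensemble mean and $\Delta$ is the span of the differences $f_i-f_j$.

## 3. Previous Work

We first recall U-PCR, and then work on few labels and on known marginal distributions.

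### 3.1 U-PCR

Dror et al. (2017) observed that $C_{ij}=\rho_i+\rho_j-g_2$ for $i\neq j$. Let $\hat C=\mathbb E_n[\mathbf f\mathbf f^T]$, and let $\hat c$ be the mean of its off-diagonal entries. For a guess $q$ of $g_2$, the least squares solution of these equations is

$$\hat\rho_i(q)=\frac q2+\frac1{m-2}\Big(\sum_{j\ne i}\hat C_{ij}-\frac m2\,\hat c\Big). \tag{4}$$

Their Theorem 1 states that $\hat{\boldsymbol\rho}(g_2)$ has error $O_P(n^{-1/2})$. U-PCR chooses $q\in[0,V]$ to align $\hat{\boldsymbol\rho}(q)$ with the leading eigenvector of $\hat C$. Because $\hat C$ is ill conditioned, it inverts $\hat C$ only on the top one or two eigenvectors, following the supervised method PCR* of Merz and Pazzani (1999). The approach was developed further by Tenzer et al. (2022). Our comparisons refer to the 2017 version.

### 3.2 Few labels and partial identification

Without structural assumptions, linear aggregation of $m$ regressors costs order $m/\ell$ at a fixed noise level (Tsybakov, 2003). Li and Cai (2026) study which moments of the target are left unidentified by weak supervisors. In a different, multiplicative label model they reduce selection to one unknown scalar, and obtain regret $O(1/\ell)$ independently of $m$. Our term $\tau^2/\ell$ is of this kind. Our additions are the effect of knowing $V$ and lower bounds that match jointly in all parameters.

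The centre of an identified set is a standard minimax choice. See Manski (2003) for partial identification, and Li and Yang (2026) for a recent use of this principle. Theorem 1 computes the identified set for model (1).

### 3.3 Known marginal distributions

Donmez et al. (2010) estimated accuracies without labels from a known law of $Y$ and a parametric model of the experts. Bickel et al. (1991) developed efficient estimation of linear functionals under known marginals. Our control variates are of their type, and the factor $\tau^4$ parallels the classical variance $(1-\varrho^2)^2/\ell$ of a Gaussian sample correlation. Balabdaoui and Chen (2026) and Hou and Zheng (2026) study asymptotic gains from unmatched responses or marginal information in linear regression.

Rigollet and Weed (2019) and Durot and Mukherjee (2024) give minimax rates for monotone regression without pairing, the latter for vanishing noise. They assume noise of known law that is independent of the covariate. In Theorem 3 the noise law is unknown and may vary with the covariate, and some pairs are observed. We are not aware of an earlier derivation of its rates.

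## 4. Limits of Ensemble Regression

### 4.1 Unlimited unlabeled data

Our starting point is that assumption (1) places $g$ on a known sphere, and says nothing else.

**Lemma 1.** *Let $\mathbf f$ be centered and satisfy (3) for some $D_i>0$. Let $g$ be any centered variable of finite variance. The variables $f_i-g$ are pairwise uncorrelated if and only if*

$$g-p\perp\Delta\qquad\text{and}\qquad\|g-p\|=r. \tag{5}$$

*In that case $\|f_i-g\|^2=D_i$.*

*Proof.* If the $h_i=f_i-g$ are uncorrelated, their variances solve (3), and so equal $D_i$. Then $\langle p-g,h_i\rangle=r^2$ for every $i$, which gives both parts of (5).

Conversely, if $\sum_i x_i=0$, then by (3),

$$\|\mathbf x^T\mathbf f\|^2=-\frac12\sum_{i,j}x_ix_j\|f_i-f_j\|^2=\sum_iD_ix_i^2 .$$

Polarization gives $\langle f_i-p,f_j-p\rangle=D_i\delta_{ij}-r^2$. Since $f_i-p\in\Delta$, condition (5) yields $\langle f_i-g,f_j-g\rangle=D_i\delta_{ij}$. ∎

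Define

$$q_0=\|p\|^2+r^2,\qquad q_-=q_0-2r\zeta,\qquad q_+=\min\{V,\ q_0+2r\zeta\},\qquad y_q=p+\frac{q-q_0}{2\zeta^2}\,z .$$

**Theorem 1.** *Fix a law of $\mathbf f$ and a variance $V$ that come from some model, and consider all models that share them. Their values of $g_2$ fill exactly the interval $[q_-,q_+]$. Moreover,*

$$\inf_\phi\ \sup_{\rm models}\ \mathrm{Reg}(\phi)=\frac{(q_+-q_-)^2}{16\,\zeta^2}, \tag{6}$$

*and the unique minimax rule, up to null sets, is $y_q$ with $q=(q_-+q_+)/2$. If one of these models has $\sigma^2\ge4r\zeta$, this rule is $p$ and (6) equals $r^2$.*

*Proof.* In any model, $Y-g$ is orthogonal to the experts. By Lemma 1, the number $\gamma=\langle Y-p,f_i\rangle=\langle g-p,f_i\rangle$ does not depend on $i$. Hence $\gamma=\langle g-p,p\rangle=\langle g-p,z\rangle$, and

$$y^*=p+\gamma z/\zeta^2,\qquad g_2=q_0+2\gamma,\qquad|\gamma|\le r\zeta .$$

Since also $g_2\le V$, we get $g_2\in[q_-,q_+]$ and $y^*=y_{g_2}$. The midpoint rule therefore has regret at most the right side of (6).

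Conversely, take $q\in[q_-,q_+]$ and $\gamma=(q-q_0)/2$. Let $\nu_1,\nu_2$ be standard normal variables, independent of each other and of $\mathbf f$. Put $X=(\mathbf f,\nu_1)$ and

$$g=p+\frac{\gamma z}{\zeta^2}+\sqrt{r^2-\frac{\gamma^2}{\zeta^2}}\;\nu_1,\qquad Y=g+\sqrt{V-q}\;\nu_2 .$$

Since $z\perp\Delta$, condition (5) holds. This is thus a model with $g_2=q$, variance $V$ and $\mathbb E[Y|\mathbf f]=y_q$.

Let $y_{\rm mid}$ be the midpoint rule. By the parallelogram law, the regret of any $\phi$, averaged over the two models with $q=q_\pm$, is

$$\|\phi(\mathbf f)-y_{\rm mid}\|^2+\frac{(q_+-q_-)^2}{16\zeta^2}.$$

This proves (6) and uniqueness. Finally, $\sigma^2\ge4r\zeta$ implies $V\ge q_-+4r\zeta=q_0+2r\zeta$. The midpoint is then $q_0$, and $y_{q_0}=p$. ∎

**Remark 1.** Every guess $q$ solves the linear equations of Section 3.1, but only those in $[q_-,q_+]$ come from a model. Within this interval, no criterion can recover $g_2$. If $\mathbf f$ is Gaussian, the models just constructed have mutually independent deviations and $Y\sim N(0,V)$. In that case, neither true independence nor knowledge of the law of $Y$ lowers (6).

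### 4.2 Labeled versus unlabeled samples

Fix $0<\epsilon^2\le m/16$, $0\le s\le1/2$ and $L\ge2$. We consider models that satisfy three conditions.

- **(A1)** $\frac1m\sum_iD_i\le\epsilon^2$ and $\sigma\le s$.
- **(A2)** $\zeta\ge1/2$.
- **(A3)** $(\mathbb EU^4)^{1/4}\le L\|U\|$ for every linear combination $U$ of $Y,g,f_1,\dots,f_m$.

Condition (A2) says that no combination with weights summing to one cancels the signal. The ratios $D_i/D_j$ are unrestricted.

Let $\mathcal R_{\rm known}$ be the minimax regret over such models with $V=1$. Let $\mathcal R_{\rm unknown}$ be the minimax regret when $V$ is only known to lie in $[1/2,2]$. Put

$$r_0^2=\epsilon^2/m,\qquad\tau^2=s^2+r_0^2,$$

so that $\|\bar f-g\|\le r_0$ and $\|Y-\bar f\|\le\tau$.

**Theorem 2.** *Under (A1)–(A3), for all $n\ge1$ and $0\le\ell\le n$, with constants depending only on $L$,*

$$\mathcal R_{\rm unknown}\asymp\min\Big\{r_0^2,\ \frac{\epsilon^2}n+\frac{\tau^2}\ell\Big\}, \tag{7}$$

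$$\mathcal R_{\rm known}\asymp\min\Big\{r_0^2,\ \frac{\epsilon^2}n+\min\Big(\frac{\tau^2}\ell,\ \frac1n+\frac{\tau^4}\ell,\ \frac1n+s^4\Big)\Big\}. \tag{8}$$

*The lower bounds already hold for jointly Gaussian models with independent deviations of equal variance. For (8), all these models have $Y\sim N(0,1)$.*

Algorithm 1 attains the upper bounds. It uses the spread of the ensemble,

$$S=\frac1{m(m-1)}\sum_i(f_i-\bar f)^2,\qquad\text{for which}\qquad\mathbb ES=\|\bar f-g\|^2 .$$

> **Algorithm 1.**
>
> 1. Compute whichever of these guesses of $g_2$ are available:
>    - $\hat q_1=\mathbb E_n[\bar f^2+S]+2\,\mathbb E_\ell[(Y-\bar f)\bar f]$, with cost $E_1=\tau^2/\ell$;
>    - $\hat q_2=V+\mathbb E_nS-\mathbb E_\ell(Y-\bar f)^2$, with cost $E_2=1/n+\tau^4/\ell$;
>    - $\hat q_3=V$, with cost $E_3=1/n+s^4$.
> 2. Take the guess $\hat q_k$ of least cost.
> 3. Output $\bar f$ if no guess is available, if $\hat C$ is singular, if $\epsilon^2/n+E_k\ge r_0^2$, or if $n<c_Lm$. The constant $c_L$ is fixed in Section A.2.
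> 4. Otherwise, output the weights $\hat{\mathbf w}=\hat C^{-1}\hat{\boldsymbol\rho}(\hat q_k)$.

The theorem has three consequences. First, as $n\to\infty$ the two rates become

$$\min\{r_0^2,\ \tau^2/\ell\}\qquad\text{and}\qquad\min\{r_0^2,\ \tau^4/\ell,\ s^4\}.$$

The gain comes from the identity

$$2\langle Y-\bar f,\bar f\rangle=V-\|\bar f\|^2-\|Y-\bar f\|^2. \tag{9}$$

Labels are needed only for the left side, which is the mean of a variable of size $\tau$. If $V$ is known, it suffices to estimate the last term, which is the mean of a variable of size $\tau^2$.

Second, without labels and with $V$ known, the worst-case regret $r_0^2$ of the plain mean can be improved in order exactly when $n\gg\max\{m,m/\epsilon^2\}$ and $s^2\ll r_0$.

Third, the optimal procedure inverts the whole matrix $\hat C$, however ill conditioned it is. This is possible because the large sampling errors in $\hat C\mathbf w^*$ and in $\hat{\boldsymbol\rho}$ cancel along the differences of the experts. Section 5.2 shows that truncating the inverse can lose an unbounded factor.

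### 4.3 Beyond two moments

By Theorem 2, revealing the whole law of $Y$ does not improve the minimax rate against the linear oracle. We now compete with the best *recalibration* of the inverse-variance mean,

$$\mathbb E[Y|p]=p+\psi(p).$$

In this subsection, regret is defined by (2) with $\mathbb E[Y|p]$ in place of $y^*$. Lemma 1 gives $\|\psi(p)\|\le r$, so $r$ is the natural scale of $\psi$.

Fix $\beta>0$ and $0<r\le\tau\le1$. We consider models with this value of $r$ that satisfy the following conditions.

- **(B1)** $p$ is supported on $[-1,1]$, with a density between $1/4$ and $1$.
- **(B2)** $\mathbb E[(Y-p)^4\,|\,p]\le(2\tau)^4$.
- **(B3)** The Hölder norm $\|\psi\|_{C^\beta[-1,1]}$ is at most $r$.

The learner knows the law of $\mathbf f$ and receives $\ell$ labeled samples. Let $\mathcal R_J$ be the minimax regret when it is also given the first $J$ moments of $Y$. Let $\mathcal R_{\rm law}$ be the minimax regret when it is given the law of $Y$.

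**Theorem 3.** *Under (B1)–(B3), for all $m\ge3$ and $\ell\ge0$,*

$$\mathcal R_J\asymp r^2\min\Big\{1,\ \Big(\frac{\tau^2}{r^2\ell}\Big)^{\frac{2\beta}{2\beta+1}}\Big\}, \tag{10}$$

$$\mathcal R_{\rm law}\asymp r^2\min\Big\{1,\ \Big(\frac{\tau^4}{r^2}\Big)^{\frac{\beta}{\beta+1}},\ \Big(\frac{\tau^4}{r^2\ell}\Big)^{\frac{2\beta}{2\beta+3}},\ \Big(\frac{\tau^2}{r^2\ell}\Big)^{\frac{2\beta}{2\beta+1}}\Big\}. \tag{11}$$

*The constants depend only on $\beta$, and in (10) also on $J$. The rate (10) is attained without using any moment of $Y$.*

The upper bound generalizes (9). For a Lipschitz function $\varphi$ with antiderivative $\Phi$,

$$\mathbb E[(Y-p)\varphi(p)]=\mathbb E\Phi(Y)-\mathbb E\Phi(p)-\mathbb E\big[\Phi(Y)-\Phi(p)-(Y-p)\varphi(p)\big]. \tag{12}$$

The first two terms on the right are known. If $\varphi$ has unit size and frequency $K$, the Taylor remainder in the third has size $K\tau^2$, against $\tau$ for the variable on the left. The law of $Y$ therefore helps at all frequencies below $1/\tau$.

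For the lower bound, we offset a change in the conditional mean by a change in the conditional spread, so that both marginals stay exactly the same.

**Remark 2.** All three nontrivial terms of (11) occur. For $\beta=1$ and $r=\tau$ the rates are as follows.

| Number of labels | Law of $Y$ known | $J$ moments known |
|---|---|---|
| $1\le\ell\le\tau^{-1/2}$ | $\tau^3$ | $\tau^2\ell^{-2/3}$ |
| $\tau^{-1/2}\le\ell\le\tau^{-3}$ | $\tau^{14/5}\ell^{-2/5}$ | $\tau^2\ell^{-2/3}$ |
| $\ell\ge\tau^{-3}$ | $\tau^2\ell^{-2/3}$ | $\tau^2\ell^{-2/3}$ |

Here the law of $Y$, with no labels at all, is worth order $\tau^{-3/2}$ labels.

## 5. Examples

The two examples below satisfy (1) exactly, and concern the population setting $n=\infty$.

### 5.1 Easy and hopeless problems can look the same

Dror et al. (2017) report that on their datasets U-PCR separates feasible problems from hard ones. Theorem 1 shows when this can be guaranteed: $g_2$ is determined to within $\pm2r\zeta$. For a small ensemble, this may be no information at all.

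Let $X=\mathbf f\sim N(0,I_4)$ and $V=1$. Then $r=\zeta=\|p\|=1/2$ and $[q_-,q_+]=[0,1]$. The two endpoints are realized as follows.

- If $Y\sim N(0,1)$ is independent of $X$, then $\mathbf h=\mathbf f$. Every rule has mean squared error at least $1$.
- If $Y=\frac12\sum_if_i$, then $\mathbf h=(I-\frac12\mathbf 1\mathbf 1^T)\mathbf f$. A linear rule has error zero.

The matrix in the second case is orthogonal, so in both cases the deviations are independent standard normal variables. The law of $\mathbf f$ and the law of $Y$ are also the same in both.

### 5.2 Principal components can discard the best expert

Let $Y=g\sim N(0,1)$. Let the $h_i$ be Gaussian and independent of each other and of $g$, with $D_1=\delta<\epsilon^2$ and $D_2=\dots=D_m=\epsilon^2\le m/16$. Then $p$ has mean squared error $r^2<\delta$.

**Proposition 1.** *In this model, every weight vector in the span of the top $m-1$ eigenvectors of $C$ has mean squared error at least $\epsilon^2/(2m)$.*

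*Proof.* Here $C=\mathbf 1\mathbf 1^T+\mathrm{diag}(D_i)$. Vectors supported on $\{2,\dots,m\}$ with zero sum form an eigenspace of dimension $m-2$, with eigenvalue $\epsilon^2$. The largest eigenvalue satisfies $\lambda_1\ge m>\epsilon^2$. Testing on $(1,-1,0,\dots,0)$ shows that the smallest is at most $(\delta+\epsilon^2)/2<\epsilon^2$.

The weights in question are therefore $\mathbf w=a\mathbf v+\mathbf x$, where $\mathbf x$ is in the above eigenspace and $\mathbf v$ is the top eigenvector, scaled to have sum one. Since $v_i\propto1/(\lambda_1-D_i)$, we have $v_2=\dots=v_m\ge1/m$. With $c=\epsilon^2(m-1)/m^2\le1/16$,

$$\|\mathbf w^T\mathbf f-Y\|^2=(a-1)^2+\sum_iD_iw_i^2\ \ge\ (a-1)^2+a^2c\ \ge\ \frac c{1+c}\ \ge\ \frac{\epsilon^2}{2m}.\qquad∎$$

All entries of the population version of (4) equal $(1+q)/2$, so the pruning step of U-PCR removes no expert. As $\delta\to0$, U-PCR is thus worse than $p$ by an unbounded factor, whatever value of $g_2$ it uses. The same holds for supervised PCR* with fewer than $m$ components.

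This agrees with the perturbation lemma of Dror et al. (2017). That lemma approximates $\boldsymbol\rho$ to order $\epsilon^2$, but the discarded eigenvalues are themselves of order at most $\epsilon^2$.

## 6. Summary and Discussion

Under uncorrelated deviations, unlabeled data locate the optimal predictor on a sphere. This yields the exact unsupervised limit, and shows that labels are needed in only one direction to match the best linear ensemble. Under the conditions of Theorems 2 and 3, we then found what knowledge of the response is worth. Its variance suffices for linear aggregation, while smooth recalibration gains from its full law and from no fixed number of moments.

These are worst-case results, and they do not contradict the good empirical performance of U-PCR. Theorems 2 and 3 are sharp only up to constants, and their procedures use the parameters of the class. Theorem 3 also assumes that the law of the predictions is known.

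Adaptive procedures and a version of Theorem 3 for finite $n$ remain open. It would also be interesting to know how fast $J$ must grow before $J$ moments achieve the rate (11).

---

# Supplementary Material

## A. Proofs

Below, $c$ is a sufficiently small positive constant.

### A.1 Reduction to testing

We use the standard reduction and inequalities of Tsybakov (2009, Chapter 2).

**Lemma 2.** *Consider $M$ models of a class, with $M=2$ or $M\ge4$, that give the learner the same side information. Suppose that for every pair $j\ne k$:*

- *the Kullback–Leibler divergence between the laws of the data is at most $\frac14\log M$;*
- *every rule satisfies $\mathrm{Reg}_j(\phi)+\mathrm{Reg}_k(\phi)\ge\delta>0$.*

*Then $\mathcal R\ge\delta/3$.*

*Proof.* A rule has regret at most $\delta/3$ under at most one of the models. If $\mathcal R<\delta/3$, we could therefore identify the model with error probability at most $0.1$. However, every test has average error at least $1/4$. This follows from Pinsker's inequality if $M=2$, and from Fano's inequality if $M\ge4$. ∎

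### A.2 Upper bounds in Theorem 2

Since $y^*$ is the projection of $g$,

$$\|\bar f-y^*\|^2+\|y^*-g\|^2=\|\bar f-g\|^2\le r_0^2. \tag{13}$$

So $\bar f$ has regret at most $r_0^2$. This suffices when $n<c_Lm$, because then $r_0^2\le c_L\epsilon^2/n$.

For larger $n$ we use the following case of Theorem 1.1 of Oliveira (2016). If $\mathbb E(\mathbf x^T\mathbf f)^4\le L^4(\mathbf x^TC\mathbf x)^2$ for all $\mathbf x$, there is a constant $c_L$, depending only on $L$, such that $n\ge c_Lm$ implies $\hat C\succeq C/2$ with probability at least $0.95$.

It remains to show that for $n\ge c_Lm$, the weights $\hat{\mathbf w}$ have regret $\lesssim\epsilon^2/n+E_k$ with probability $0.9$. We use repeatedly that $\|\bar f\|\le2$, and that $\|UU'\|\le L^2\|U\|\|U'\|$ for variables as in (A3). Let

$$\mathbf d=\hat{\boldsymbol\rho}(\hat q_k)-\hat C\mathbf w^* .$$

We bound separately the mean $\bar d$ of its entries and their differences.

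*Step 1: the mean.* Put $\alpha=\langle Y-\bar f,\bar f\rangle$ and $\hat\alpha_k=\frac12(\hat q_k-\mathbb E_n[\bar f^2+S])$. The entries of (4) have mean $(q+\hat c)/2$, and $\hat c=\mathbb E_n[\bar f^2-S]$. Since also $\alpha=\langle y^*-\bar f,\bar f\rangle$,

$$\bar d=\hat\alpha_k-\mathbb E_n[\bar f(y^*-\bar f)]=(\hat\alpha_k-\alpha)-(\mathbb E_n-\mathbb E)[\bar f(y^*-\bar f)].$$

By (13), the last term has second moment $\lesssim r_0^2/n$. By (9) and $\|Y-\bar f\|^2=\sigma^2+\mathbb ES$,

$$\begin{aligned}
\hat\alpha_1-\alpha&=(\mathbb E_\ell-\mathbb E)[(Y-\bar f)\bar f],\\
2(\hat\alpha_2-\alpha)&=-(\mathbb E_n-\mathbb E)[\bar f^2]-(\mathbb E_\ell-\mathbb E)[(Y-\bar f)^2],\\
2(\hat\alpha_3-\alpha)&=\sigma^2-(\mathbb E_n-\mathbb E)[\bar f^2+S].
\end{aligned}$$

The triangle inequality and (A3) give $\|S\|\le L^2\,\mathbb ES$. Hence $\mathbb E(\hat\alpha_k-\alpha)^2\lesssim E_k$ in all three cases, and

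$$\mathbb E\bar d^{\,2}\lesssim E_k+r_0^2/n. \tag{14}$$

*Step 2: the differences.* Up to a term that does not depend on $i$,

$$d_i=\mathbb E_n\Big[f_i\Big(\frac1{m-2}\sum_{j\ne i}f_j-y^*\Big)\Big].$$

Substituting $f_j=g+h_j$ gives

$$f_i\sum_{j\ne i}f_j=g\Big((m-1)g+\sum_jh_j\Big)+h_i\Big((m-2)g+\sum_{j\ne i}h_j\Big).$$

So, again up to a term that does not depend on $i$,

$$d_i=\mathbb E_n[h_iW_i],\qquad W_i=g-y^*+\frac1{m-2}\sum_{j\ne i}h_j .$$

By (1) and $g-y^*\perp f_i$, the expectation $\mathbb E[h_iW_i]=-\langle g,g-y^*\rangle$ does not depend on $i$ either. Define

$$T^2=\sum_i\frac1{D_i}\big((\mathbb E_n-\mathbb E)[h_iW_i]\big)^2,$$

and write $|\mathbf x|_C^2=\mathbf x^TC\mathbf x$. If $\mathbf x'$ has zero sum, then $|\mathbf x'|_C^2=\sum_iD_ix_i'^2$, and Cauchy–Schwarz gives

$$|\mathbf d^T\mathbf x'|\le T\,|\mathbf x'|_C .$$

Moreover, $\|W_i\|\le r_0+\frac m{m-2}r_0\le4r_0$, so

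$$\mathbb ET^2\le\frac{L^4}n\sum_i\|W_i\|^2\le\frac{16L^4\epsilon^2}n. \tag{15}$$

*Step 3: inversion.* Suppose that $\hat C\succeq C/2$, and let $\mathbf x=\hat{\mathbf w}-\mathbf w^*=\hat C^{-1}\mathbf d$. The regret is $|\mathbf x|_C^2$.

Write $\mathbf x=\frac\lambda m\mathbf 1+\mathbf x'$ with $\lambda=\mathbf 1^T\mathbf x$. By (A2), $|\lambda|\le|\mathbf x|_C/\zeta\le2|\mathbf x|_C$. It follows that $|\mathbf x'|_C\le|\mathbf x|_C+|\lambda|\,\|\bar f\|\le5|\mathbf x|_C$. Therefore

$$\tfrac12|\mathbf x|_C^2\le\mathbf x^T\hat C\mathbf x=\lambda\bar d+\mathbf d^T\mathbf x'\le(2|\bar d|+5T)\,|\mathbf x|_C .$$

The regret is thus at most $(4|\bar d|+10T)^2$. By (14), (15) and Markov's inequality, this is $\lesssim\epsilon^2/n+E_k$ with probability at least $0.95$. A union bound completes the proof. ∎

### A.3 Lower bounds in Theorem 2

*A Gaussian family.* Let $Q$ be an $m\times(m-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$. Take parameters $\mathbf b\in\mathbb R^{m-1}$, $v$, $\gamma$ and $t$ with

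$$|\mathbf b|\le\tfrac18,\qquad\tfrac12\le v\le1,\qquad0\le\gamma\le\tfrac{r_0}8,\qquad\max\{r_0^2,\tfrac{\tau^2}2\}\le t\le\tau^2. \tag{16}$$

Put $\zeta^2=v-|\mathbf b|^2>1/4$. Let $\boldsymbol\xi\sim N(0,I_{m-1})$, $z\sim N(0,\zeta^2)$ and $\nu_1,\nu_2\sim N(0,1)$ be independent. Define

$$p=\mathbf b^T\boldsymbol\xi+z,\qquad\mathbf f=p\mathbf 1+\epsilon Q\boldsymbol\xi,\qquad X=(\mathbf f,\nu_1),$$

$$g=p+\frac{\gamma z}{\zeta^2}+\sqrt{r_0^2-\frac{\gamma^2}{\zeta^2}}\;\nu_1,\qquad Y=g+\sqrt{t-r_0^2}\;\nu_2 .$$

The variable $g-p$ has variance $r_0^2$ and is independent of $\boldsymbol\xi$. So $\mathbf h$ has covariance $\epsilon^2QQ^T+r_0^2\mathbf 1\mathbf 1^T=\epsilon^2I$. This is therefore a model that satisfies (A1)–(A3), and $p,z,\zeta$ have the meanings of Section 2. Furthermore,

$$V=v+2\gamma+t,\qquad\mathbb E[Y|\mathbf f]=y^*=p+\boldsymbol\kappa^T(\boldsymbol\xi,p),\qquad\boldsymbol\kappa=\frac{\gamma}{v-|\mathbf b|^2}\,(-\mathbf b,1).$$

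*Divergences.* The vector $(\boldsymbol\xi,p,(Y-p)/\tau)$ is an invertible linear function of $(\mathbf f,Y)$, and this function does not depend on the parameters in (16). Its covariance has diagonal entries in $[1/2,1]$. The off-diagonal part has operator norm $(|\mathbf b|^2+\gamma^2/\tau^2)^{1/2}<1/4$. All eigenvalues thus lie in $[1/4,2]$.

For two such covariances $\Sigma$ and $\Sigma'$, let $\lambda_i\in[1/8,8]$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. The Gaussian divergence is

$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le4\sum_i(\lambda_i-1)^2\le64\,\|\Sigma-\Sigma'\|_F^2 .$$

The same bound applies to $(\boldsymbol\xi,p)$, which is equivalent to $\mathbf f$. Since $\ell\le n$, the divergence between the laws of the whole data satisfies

$$\mathrm{KL}\lesssim n\big(|\mathbf b-\mathbf b'|^2+(v-v')^2\big)+\ell\Big(\frac{(\gamma-\gamma')^2}{\tau^2}+\frac{(t-t')^2}{\tau^4}\Big). \tag{17}$$

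*Separation.* Let $\mu$ and $\mu'$ be the laws of $\mathbf f$ under two members of the family. Their divergence is bounded by an absolute constant. By the Bretagnolle–Huber inequality, the measure $\mu\wedge\mu'$ has mass at least $\frac12e^{-\mathrm{KL}(\mu,\mu')}\ge c_0$, for an absolute constant $c_0>0$.

The difference $\Lambda=(\boldsymbol\kappa-\boldsymbol\kappa')^T(\boldsymbol\xi,p)$ between the two oracles is a centered Gaussian variable under $\mu$, with standard deviation at least $|\boldsymbol\kappa-\boldsymbol\kappa'|/2$. The event $|\Lambda|<c_0|\boldsymbol\kappa-\boldsymbol\kappa'|/4$ thus has $\mu$-probability at most $c_0/2$. Consequently, every rule satisfies

$$\mathrm{Reg}(\phi)+\mathrm{Reg}'(\phi)\ge\frac12\int\Lambda^2\,d(\mu\wedge\mu')\gtrsim|\boldsymbol\kappa-\boldsymbol\kappa'|^2. \tag{18}$$

*Four subfamilies.* We apply Lemma 2 with (17) and (18). In each case (16) holds for small $c$, since $r_0\le1/4$ and $\tau^2\le5/16$.

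**(a)** Fix $\gamma=r_0/8$, $t=\tau^2$ and $v=1-t-2\gamma$, and let $\delta^2=c\min\{1,m/n\}$. By a volume argument, the ball of radius $\delta$ contains $2^{m-1}\ge4$ points $\mathbf b$ at mutual distance at least $\delta/2$. The divergences are $\lesssim cm$. The map $\mathbf b\mapsto\mathbf b/(v-|\mathbf b|^2)$ has a symmetric Jacobian that is $\succeq I$, so it does not decrease distances. Thus

$$\mathcal R\gtrsim r_0^2\delta^2\asymp\min\{r_0^2,\ \epsilon^2/n\}.$$

In the other three cases, $\mathbf b=0$ and $\gamma\in\{0,\delta\}$, so that $|\boldsymbol\kappa-\boldsymbol\kappa'|\ge\delta$.

**(b)** Take $t=\tau^2$ and $v=1-\tau^2-2\gamma$. The divergence is $\lesssim(n+\ell/\tau^2)\delta^2$. We obtain

$$\mathcal R\gtrsim\delta^2\qquad\text{for}\qquad\delta^2=c\min\{r_0^2,\ 1/n,\ \tau^2/\ell\}.$$

**(c)** For $s>0$, take $v=1-\tau^2$ and $t=\tau^2-2\gamma$. This value of $t$ is allowed when $\delta\le s^2/4$. The divergence is $\lesssim\ell\delta^2/\tau^4$. We obtain

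$$\mathcal R\gtrsim\delta^2\qquad\text{for}\qquad\delta^2=c\min\{r_0^2,\ s^4,\ \tau^4/\ell\}.$$

For $s=0$ this bound is trivial.

**(d)** Take $v=1-\tau^2$ and $t=\tau^2$, so that $V=1+2\gamma$. The divergence is $\lesssim\ell\delta^2/\tau^2$. We obtain

$$\mathcal R_{\rm unknown}\gtrsim\delta^2\qquad\text{for}\qquad\delta^2=c\min\{r_0^2,\ \tau^2/\ell\}.$$

In (a), (b) and (c) we have $Y\sim N(0,1)$. The sum of their three minima is at least the right side of (8). The sum of the minima in (a) and (d) is at least the right side of (7). ∎

The two models in (b) share the value $g_2=1-s^2$, while their entries $\rho_i$ differ by $\delta$. Hence the rate $n^{-1/2}$ in Theorem 1 of Dror et al. (2017) cannot be improved either.

### A.4 Upper bounds in Theorem 3

For real $K\ge1$ define

$$N(K)=\frac{K\tau^2}\ell\ \ \text{for }\mathcal R_J,\qquad N(K)=\min\Big\{\frac{K\tau^2}\ell,\ \frac{K^3\tau^4}\ell,\ K^2\tau^4\Big\}\ \ \text{for }\mathcal R_{\rm law}.$$

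Let $K_*$ be the least $K\ge1$ with $N(K)\ge r^2K^{-2\beta}$. Solving for each term separately shows that the right sides of (10) and (11) equal $r^2K_*^{-2\beta}$.

If $K_*=1$, output $p$, whose regret is at most $r^2$. Otherwise take $K=\lceil K_*\rceil\le2K_*$, so that $N(K)\le8r^2K_*^{-2\beta}$. It suffices to attain expected regret $\lesssim N(K)+r^2K^{-2\beta}$ with a function of $p$. The regret of such a rule is nonnegative, so Markov's inequality then applies.

*A spline basis.* Let $\varphi_k(x)=\sqrt K\,\mathsf B(Kx-k)$, where $\mathsf B$ is the cardinal B-spline of degree $\lceil\beta\rceil$. Keep the $O(K)$ integers $k$ for which $\varphi_k$ does not vanish identically on $[-1,1]$, and collect these functions in a vector $\boldsymbol\varphi$. By definition, almost everywhere on $\mathbb R$,

$$|\boldsymbol\varphi|\lesssim K^{1/2},\qquad|\boldsymbol\varphi'|\lesssim K^{3/2},\qquad\text{and}\qquad\int|\varphi_k'|\lesssim K^{1/2}. \tag{19}$$

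We use two standard properties of splines (DeVore and Lorentz, 1993).

- For all coefficients $a_k$, we have $\int_{-1}^1(\sum_ka_k\varphi_k)^2\asymp\sum_ka_k^2$.
- Some combination of the $\varphi_k$ approximates $\psi$ uniformly on $[-1,1]$ to within $O(\|\psi\|_{C^\beta}K^{-\beta})$.

The matrix $G=\mathbb E[\boldsymbol\varphi(p)\boldsymbol\varphi(p)^T]$ is known, and by (B1) its eigenvalues are of order one. Put $e=Y-p$ and $\boldsymbol\theta=\mathbb E[e\,\boldsymbol\varphi(p)]$. The projection of $\psi(p)$ on the span of the $\varphi_k(p)$ is $\boldsymbol\varphi(p)^TG^{-1}\boldsymbol\theta$. So for any estimate $\hat{\boldsymbol\theta}$, the rule $p+\boldsymbol\varphi(p)^TG^{-1}\hat{\boldsymbol\theta}$ has regret

$$\lesssim|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2+r^2K^{-2\beta}.$$

We give one estimate for each term of $N(K)$.

*Labels only.* By (B2) and (19), the estimate $\mathbb E_\ell[e\,\boldsymbol\varphi(p)]$ has mean squared error $\lesssim K\tau^2/\ell$. This proves the upper bound in (10).

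*Labels and the law of $Y$.* Let $\boldsymbol\Phi'=\boldsymbol\varphi$. The vector $\boldsymbol\theta_0=\mathbb E\boldsymbol\Phi(Y)-\mathbb E\boldsymbol\Phi(p)$ is known. By (12), $\boldsymbol\theta=\boldsymbol\theta_0-\mathbb E\mathbf R$, where

$$\mathbf R=\boldsymbol\Phi(Y)-\boldsymbol\Phi(p)-e\,\boldsymbol\varphi(p)=\int_0^e(e-t)\,\boldsymbol\varphi'(p+t)\,dt .$$

By (19), $|\mathbf R|\lesssim K^{3/2}e^2$. Hence $\boldsymbol\theta_0-\mathbb E_\ell\mathbf R$ has mean squared error $\lesssim K^3\tau^4/\ell$.

*The law of $Y$ only.* By (B2),

$$\mathbb E\big[\,|e|\,1_{\{|e|\ge|t|\}}\,\big|\,p\big]\le\min\{2\tau,\ 16\tau^4/|t|^3\}.$$

By (B1) and (19), $\mathbb E|\varphi_k'(p+t)|\lesssim K^{1/2}$ for every $t$. Therefore

$$|\mathbb ER_k|\le\int_{\mathbb R}\min\{2\tau,\ 16\tau^4/|t|^3\}\ \mathbb E|\varphi_k'(p+t)|\,dt\lesssim\tau^2K^{1/2}.$$

Summing the squares over $k$ gives $|\boldsymbol\theta_0-\boldsymbol\theta|^2\lesssim K^2\tau^4$.

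The best of the three estimates yields the upper bound in (11). ∎

### A.5 Lower bounds in Theorem 3

We perturb a joint density in a way that leaves the side information unchanged. Adding a function with zero marginals is a standard device (Rüschendorf, 1985). Here the perturbation is confined to a strip of width $O(\tau)$ around the diagonal.

Take $K=\max\{16,\lceil K_*\rceil\}$ and $\eta=c\,rK^{-\beta}$. Since $K\ge K_*$ and $r\le\tau$,

$$\eta^2\le c^2\min\{\tau^2,N(K)\}. \tag{20}$$

*The regression functions.* For $\mathcal R_{\rm law}$, set $J=0$. Let $\chi$ be the $(J+1)$-st derivative of a nonzero smooth function with compact support in $(0,1)$. Then $\chi$ is orthogonal to all polynomials of degree at most $J$. For $\omega\in\{0,1\}^K$ let

$$\psi_\omega(x)=\eta\sum_{k=0}^{K-1}\omega_k\,\chi(Kx-k),\qquad\Psi_\omega(x)=\int_{-\infty}^x\psi_\omega .$$

Both functions are supported in $(0,1)$, with $|\psi_\omega|\lesssim\eta$ and $|\Psi_\omega|\lesssim\eta/K$. Also $\|\psi_\omega\|_{C^\beta}\lesssim\eta K^\beta$, which is at most $r$ for small $c$.

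*The joint laws.* Fix a smooth function $B$ with compact support in $(-2,2)$ and $\int B=4$. Define

$$\Gamma_\omega(x,u)=\begin{cases}-\dfrac{\psi_\omega(x)B'(u)}\tau&\text{for }\mathcal R_J,\\[3mm]-\dfrac{\psi_\omega(x)B'(u)}\tau+\dfrac{\Psi_\omega(x)B''(u)}{\tau^2}&\text{for }\mathcal R_{\rm law}.\end{cases}$$

In the first case $|\Gamma_\omega|\lesssim\eta/\tau$, and in the second $|\Gamma_\omega|\lesssim\eta/\min\{\tau,K\tau^2\}$. In both cases, (20) gives

$$\sup|\Gamma_\omega|^2\lesssim c^2\min\{1,K/\ell\}. \tag{21}$$

In particular, $|\Gamma_\omega|\le1/4$ for small $c$. Let $(p,U)$ have density $\frac18(1+\Gamma_\omega)$ on $[-1,1]\times[-2,2]$, and put $Y=p+\tau U$.

Since $\int B'=\int B''=0$, this is a probability density and $p$ is uniform. Since $\int uB'(u)\,du=-4$ and $\int uB''(u)\,du=0$,

$$\mathbb E[Y-p\,|\,p=x]=\frac\tau4\int u\,\Gamma_\omega(x,u)\,du=\psi_\omega(x).$$

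Thus $\mathbb EY=0$, and (B1)–(B3) hold.

*The side information does not depend on $\omega$.* For $\mathcal R_J$, the contribution of $\Gamma_\omega$ to $\mathbb EY^j$ is a multiple of

$$\iint(x+\tau u)^j\,\psi_\omega(x)B'(u)\,dx\,du .$$

This vanishes for $j\le J$ by the choice of $\chi$. For $\mathcal R_{\rm law}$, the contribution of $\Gamma_\omega$ to the density of $Y$ at $y$ is

$$\frac18\int\Gamma_\omega(y-\tau u,u)\,du=\frac1{8\tau^2}\int\frac d{du}\big[\Psi_\omega(y-\tau u)B'(u)\big]\,du=0 .$$

*Each law comes from a model.* Let $\boldsymbol\xi\sim N(0,I_{m-1})$ be independent of $(p,Y)$. With $Q$ as in Section A.3, put

$$\mathbf f=p\mathbf 1+r\sqrt m\,Q\boldsymbol\xi .$$

The law of $\mathbf f$ does not depend on $\omega$, and its covariance is invertible. It satisfies (3) with $D_i=mr^2$, and its inverse-variance mean is $p$.

Next, $\|Y-p\|^2\ge\frac34\cdot\frac43\tau^2\ge r^2\ge\|\psi_\omega(p)\|^2$. So there is $\lambda\in[0,1]$ with

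$$\lambda\|Y-p\|^2+(1-\lambda)\|\psi_\omega(p)\|^2=r^2 .$$

Let $Z$ be an independent Bernoulli($\lambda$) variable, and let $X=(\mathbf f,Z,ZY)$. Then

$$g=\mathbb E[Y|X]=ZY+(1-Z)\big(p+\psi_\omega(p)\big).$$

The variable $g-p$ has norm $r$ and is independent of $\boldsymbol\xi$, hence orthogonal to $\Delta$. By Lemma 1, assumption (1) holds.

*Testing.* By the Varshamov–Gilbert bound, there are $M\ge2^{K/8}\ge4$ vectors $\omega$ at mutual Hamming distance at least $K/8$. Since $\mathbb E[Y|\mathbf f]=p+\psi_\omega(p)$, any two of them satisfy, for every rule,

$$\mathrm{Reg}_\omega(\phi)+\mathrm{Reg}_{\omega'}(\phi)\ge\tfrac12\|\psi_\omega(p)-\psi_{\omega'}(p)\|^2\gtrsim\eta^2 .$$

We bound the Kullback–Leibler divergence of one labeled sample by its $\chi^2$ divergence. By (21), the divergence of $\ell$ samples is then at most

$$\tfrac43\,\ell\,\sup|\Gamma_\omega-\Gamma_{\omega'}|^2\lesssim c^2K .$$

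For small $c$ this is at most $\frac14\log M$. Lemma 2 gives $\mathcal R\gtrsim\eta^2\asymp r^2K_*^{-2\beta}$, which proves the lower bounds in (10) and (11). ∎
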